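# Classification with smooth densities and a smooth boundary: minimax exponents and the limits of aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast rates in classification are known under two different assumptions: smoothness of the distribution and smoothness of the decision boundary. We study the model in which both hold. The design density on $[0,1]^d$ is bounded away from zero and infinity, the difference of the weighted class densities is $\beta$-Hölder, the Bayes set is the region under an interior $\gamma$-Hölder graph, and the margin condition holds with exponent $\alpha$. We give an explicit rate and a classifier, not depending on $\alpha$, that attains it up to a logarithmic factor. We prove a matching lower bound when $\alpha\beta\le d$ or $1/\alpha$ is an odd integer. The rate can be polynomially faster than both classical rates, and its dependence on the margin is governed by the odd integers below $\beta$. Adaptation along a finite chain of nested models costs nothing in the exponent. Without nestedness it can be impossible: for $\alpha=1$ and $1<\beta<d$ we find the minimax exponent of every finite union of models, and it can be smaller than the exponent of each member. The lower bounds assume that the constant in the margin condition is large enough.

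*Key words and phrases.* Classification, margin, boundary fragments, optimal rates, aggregation of classifiers, adaptation.

## 1. Introduction

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with distribution $\pi$, where $X\in[0,1]^d$, $d\ge2$, has density $f$ and $Y\in\{0,1\}$. A classifier is identified with the set $G$ on which it predicts 1. Put $\eta(x)=P(Y=1|X=x)$. The probability of error $R(G)$ is smallest for $G^*=\{\eta\ge1/2\}$. The function
$$s=(2\eta-1)f$$
is the difference of the two class densities, weighted by the class probabilities, and the excess risk is
$$d(G,G^*)=R(G)-R(G^*)=\int_{G\triangle G^*}|s(x)|\,dx. \tag{1}$$

Under the margin condition $P(|\eta(X)-1/2|\le a)\le C_\eta a^\alpha$ there are two theories of this risk. The first assumes that the boundary of $G^*$ has smoothness $\gamma$. If $\rho=(d-1)/\gamma<1$, empirical risk minimization attains the optimal rate, which is $n^{-1}$ raised to the power
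$$\frac{1+\alpha}{2+\alpha+(d-1)\alpha/\gamma} \tag{2}$$
[Mammen and Tsybakov (1999), Tsybakov (2004)]. The second assumes that $\eta$ has smoothness $\beta$. If $f$ is bounded away from zero and infinity, plug-in rules attain the exponent
$$\frac{1+\alpha}{2+1/\beta+(d-1)/\beta}, \tag{3}$$
and this is optimal for $\alpha\beta\le d$ [Audibert and Tsybakov (2007); Yang (1999) for $\alpha=0$]. Tsybakov (2004, Section 4) pointed out that smoothness of $\eta$ does not make the boundary regular. The converse fails as well, so the two assumptions carry different information.

What can be achieved when both hold? Aggregation suggests running both methods and aiming at the better of (2) and (3). We show that one can do polynomially better. For boundary fragments and smooth $s$ we determine the minimax exponent whenever $\alpha\beta\le d$ or $1/\alpha$ is an odd integer. Three phenomena appear.

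First, the choice between the two assumptions is made separately across the boundary and along it. If $\rho\le1$, and $\alpha\beta\le1$ or $1/\alpha$ is an odd integer, the minimax exponent is
$$\frac{1+\alpha}{2+\min(\alpha,1/\beta)+(d-1)\min(\alpha/\gamma,1/\beta)}. \tag{4}$$
It exceeds both (2) and (3) when $1<\alpha\beta<\gamma$. For $\rho>1$ and $\gamma\ge\beta\ge1$ there is a polynomial gain even with no margin assumption.

Second, (4) is false for general $\alpha$. A smooth function can change sign only at a zero of odd order, or of order at least $\beta$, and this parity constraint enters the minimax rate. Already for $d=\beta=\gamma=2$ the exponent has four different expressions as $\alpha$ runs through $[0,1]$. It exceeds both (2) and (3) for every $\alpha\in(1/2,1)$, and it is constant for $\alpha\ge5/6$.

Third, optimal aggregation has a limit. Tsybakov (2004) proved that, for $\rho<1$, adaptation to the complexity and to the margin costs at most a logarithmic factor. We show that this persists for finite nested families of our models. For $\alpha=1$, however, we exhibit two models whose union is polynomially harder than each of them.

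## 2. Results for known smoothness

Write $m=d-1$ and $x=(u,t)$ with $u\in[0,1]^m$, $t\in[0,1]$. Lebesgue measure is denoted by $|\cdot|$. Let $\Sigma_k(\beta,L)$ be the set of functions on $[0,1]^k$ whose partial derivatives of orders $0,\dots,l$, where $l=\lceil\beta\rceil-1$, are bounded by $L$, and whose derivatives of order $l$ are Hölder with exponent $\beta-l$ and constant $L$. Fix constants $L,\mu,C_\eta\ge1$.

**(A1) Assumption on the margin.** $P(|\eta(X)-1/2|\le a)\le C_\eta a^\alpha$ for all $a>0$.

**(A2) Assumption on the boundary.** $G^*=G_b:=\{(u,t):t\le b(u)\}$, where $b\in\Sigma_m(\gamma,L)$ and $1/4\le b\le3/4$.

**(A3) Assumption on the densities.** $1/\mu\le f\le\mu$ and $s\in\Sigma_d(\beta,L)$.

Let $\mathcal P(\alpha,\beta,\gamma)$ be the class of all $\pi$ satisfying (A1)–(A3), where $\beta,\gamma>0$ and $\alpha\ge0$. For $\alpha=0$, (A1) is void. The smoothness required in (A3) holds if both class densities are $\beta$-Hölder, or if $\eta$ and $f$ are. Put
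$$\rho=m/\gamma,\qquad \beta_0=\min(\beta,1).$$
Since $|s(u,t)|\le L|t-b(u)|^{\beta_0}$, the class is empty for $\alpha>1/\beta_0$. We always assume $\alpha\le1/\beta_0$.

DEFINITION 1. Let
$$\mathcal O=\{k:\ k\text{ is an odd integer},\ 1\le k<\beta\}\cup[\beta,\infty).$$
Let $\varphi$ be the continuous function on $[\beta_0,\infty)$ that equals $(\alpha r-1)_+$ for $r\in\mathcal O$ and is linear on each gap of $\mathcal O$. For $r>0$ put
$$D(r)=2r+\min(1,r/\beta)+m\min(1/\gamma,r/\beta).$$
The *exponent* of $\mathcal P(\alpha,\beta,\gamma)$ is
$$\vartheta=\vartheta(\alpha,\beta,\gamma)=\inf\left\{\frac{1+r+\varphi(r)}{D(r)}:\ r\ge\beta_0,\ \varphi(r)\le\rho\right\}. \tag{5}$$

The function $\varphi$ is convex and nondecreasing, and $\varphi(\beta_0)=0$. Taking $r=\beta_0$ shows that $\vartheta<1$.

Formula (5) can be read as follows. Suppose that $|s|$ is of order $\delta^r$ at distance $\delta$ from the boundary. The cheapest perturbation of $s$ that moves the boundary by $\delta$ has squared $L_2$-norm $\delta^{D(r)}$. The margin condition permits this degree of flatness on a fraction $\delta^{\varphi(r)}$ of the boundary, which gives the loss $\delta^{1+r+\varphi(r)}$. The constraint $\varphi(r)\le\rho$ says that the flat part must have room for one bump of the boundary.

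We now construct the classifier. Put $\varepsilon=(\log n)/n$. A dyadic cube $Q\subseteq[0,1]^m$ of level $j$ has side $w_j=2^{-j}$. Set $\delta_j=w_j^\gamma$. Fix an integer $J=O(\log n)$ with $\delta_J\le1/n$, a constant $\Lambda\ge1$, and a set $\mathcal N$ of $n^{O(1)}$ polynomials in $u$ of bounded degree with the following property. For every $b\in\Sigma_m(\gamma,L)$ and every $Q$ of level $j\le J$, some $p\in\mathcal N$ satisfies
$$\sup_Q|b-p|\le\Lambda\delta_j. \tag{6}$$
Taylor polynomials with coefficients rounded to multiples of $\delta_J$ provide such a set. Put
$$\lambda_j=\frac{2\Lambda\delta_j}{1-2^{-\gamma}},\qquad B=1+10\cdot2^\gamma .$$
For $Q$ of level $j$ and $p,q\in\mathcal N$ define the *cell*
$$A(Q,p,q)=\{(u,t)\in Q\times[0,1]:\ \lambda_j<\min(t-p(u),\,q(u)-t)\le B\lambda_j\}.$$
It consists of the two rims of the region above $p$ and below $q$.

We estimate $\nu(A)=\int_As$ for every cell. Let $v_j\in(0,1)$ solve
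$$v_j^{2\beta}\,\max(\delta_j,v_j)\,\max(w_j,v_j)^m=\varepsilon, \tag{7}$$
and put $h_j=v_j^\beta$. Split $[0,1]$ into $\lceil1/v_j\rceil$ equal intervals, and consider the orthogonal projection of $L_2[0,1]$ onto the piecewise polynomials of degree less than $\beta$. Let $\Pi_j$ apply this projection in the variable $t$ if $v_j>\delta_j$, and in every coordinate of $u$ if $v_j>w_j$. If neither inequality holds, $\Pi_j$ is the identity. For a cell $A$ of level $j$ set
$$\hat\nu(A)=S_n(\Pi_jI_A),\qquad\text{where }\ S_n(g)=\frac1n\sum_{i=1}^n(2Y_i-1)g(X_i).$$
The thresholds are $T_j=C_*\delta_jw_j^mh_j$, where $C_*$ is a constant.

DEFINITION 2. A *tree* assigns a polynomial $p_Q\in\mathcal N$ to every dyadic cube of level at most $J$. It is *admissible* if, for every $Q$ of level $j$:

1. when $j<J$, $|p_{Q'}-p_Q|\le2\Lambda\delta_j$ on each child $Q'$ of $Q$, and when $j=J$, $0\le p_Q\le1$ on $Q$;
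2. for all $q\in\mathcal N$, $\ \hat\nu(A(Q,p_Q,q))\le T_j$ and $\hat\nu(A(Q,q,p_Q))\ge-T_j$.

The *edge* of the tree is the function $\hat b$ equal to $p_Q$ on each cube $Q$ of level $J$.

Let $\hat G_n=G_{\hat b}$, where $\hat b$ is the edge of an admissible tree chosen by any fixed rule. If there is no such tree, take $\hat b\equiv1/2$.

THEOREM 1. *Let $\beta,\gamma>0$, and let $C_*$ be a sufficiently large constant, not depending on $\alpha$ or $C_\eta$. Then, for every $0\le\alpha\le1/\beta_0$,*
$$\sup_{\pi\in\mathcal P(\alpha,\beta,\gamma)}E\,d(\hat G_n,G^*)=O(n^{-\vartheta}\log^2n),\qquad n\to\infty.$$

THEOREM 2. *Let $\beta,\gamma>0$ and $0\le\alpha\le1/\beta_0$. Assume that $\alpha\beta\le d$ or that $1/\alpha$ is an odd integer. If $C_\eta$ exceeds a constant depending on $d,\alpha,\beta,\gamma$, then*
$$\liminf_{n\to\infty}\ n^{\vartheta}\inf_{\tilde G_n}\sup_{\pi\in\mathcal P(\alpha,\beta,\gamma)}E\,d(\tilde G_n,G^*)>0,$$
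*where the infimum is over all classifiers.*

Both theorems are proved in Section 5. Here are some cases in which they apply and (5) takes a simple form.

COROLLARY 1. (a) *If $\rho\le1$, and $\alpha\beta\le1$ or $1/\alpha$ is an odd integer, then $\vartheta$ equals* (4). *For $\alpha=1$ and $\beta\ge1$ this holds for every $\rho$.*

(b) *If $\gamma\ge\beta\ge1$, $\alpha\beta\le1$ and $\rho>1$, then*
$$\vartheta=\min\left\{\frac{1+\beta}{2\beta+1+\rho},\ \frac2{2+1/\beta+\rho}\right\}.$$

(c) *If $d=\beta=\gamma=2$, then*
$$\vartheta=\begin{cases}2(1+\alpha)/(4+3\alpha),&0\le\alpha\le1/2,\\ 4(1+\alpha)/11,&1/2\le\alpha\le3/4,\\ (20\alpha-8)/(24\alpha-7),&3/4\le\alpha\le5/6,\\ 2/3,&5/6\le\alpha\le1.\end{cases}$$

PROOF. Let $\bar r$ be the smallest point of $\mathcal O$ with $\alpha\bar r\ge1$, and put $\bar r=\infty$ if $\alpha=0$. For $r\ge\bar r$ the ratio in (5) equals $(1+\alpha)r/D(r)$, which is nondecreasing. Hence, for all values of the parameters,
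$$\text{the infimum in (5) may be restricted to } r\le\bar r. \tag{8}$$

In (a) and (b) we have $\bar r=1/\alpha$, and $\varphi=0$ up to $\bar r$. On an interval where $D(r)=a_1r+a_0$, the ratio $(1+r)/D(r)$ is nonincreasing if $a_0\le a_1$ and increasing otherwise. Always $a_1\ge2$ and $a_0\le1+\rho$. So for $\rho\le1$ the infimum is the value at $r=1/\alpha$, or the limit at infinity if $\alpha=0$. This value is (4). If $\alpha=1\le\beta$, only $r=1$ remains in (8). In (b) the ratio is monotone on $[1,\beta]$ and increasing afterwards.

In (c), the case $\alpha\le1/2$ follows from (a). For $\alpha>1/2$ we have $\bar r=2$ and $\varphi(r)=(2\alpha-1)(r-1)$ on $[1,2]$. The ratio is $[4+4\alpha(r-1)]/(5r+1)$, and it decreases if and only if $\alpha<5/6$. In that case evaluate it at $r=\min\{2,\,1+1/(4\alpha-2)\}$, and otherwise at $r=1$. $\square$

REMARKS. (i) The classifier does not use $\alpha$ or $C_\eta$. It is robust to the margin in the sense of Tsybakov (2004).

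(ii) Case (b) includes $\alpha=0$. There the boundary assumption alone gives the exponent $1/(1+\rho)$ [cf. Audibert (2004)], and the smoothness assumption alone gives $\beta/(2\beta+d)$. The exponent in (b) is strictly larger than both.

(iii) There are $n^{O(1)}$ cubes and cells, and Definition 2 links a cube only to its children. Dynamic programming from the leaves to the root therefore finds an admissible tree with polynomially many evaluations of $\hat\nu$ and comparisons of polynomials.

(iv) If $f$ is known, smoothness of $s$ can be replaced by smoothness of $\eta$. Divide the summands of $S_n$ by $f(X_i)$ and apply the same proof to $2\eta-1$.

## 3. Aggregation

Suppose now that $\pi$ belongs to one of the classes $\mathcal P_i=\mathcal P(\alpha,\beta_i,\gamma_i)$, $i=1,\dots,N$, where $N$ is fixed and the index is unknown. Write $\vartheta_i=\vartheta(\alpha,\beta_i,\gamma_i)$. Choose $J$, $\Lambda$ and $\mathcal N$ so that they serve for all $\gamma_i$. We consider two procedures, neither of which uses $\alpha$.

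The first is a pretest. Let $\hat\imath$ be the largest $i$ for which some tree is admissible simultaneously for the pairs $(\beta_1,\gamma_1),\dots,(\beta_i,\gamma_i)$. Let $G_n^*$ be the set under the edge of such a tree, with the same default as before.

The second is sample splitting. Build the classifiers $\hat G^{(1)},\dots,\hat G^{(N)}$ of Section 2 from the first half of the sample. Let $G_n^{**}$ be the one that makes the fewest errors on the second half.

THEOREM 3. *Let $C_*$ be large enough. The following hold for every $i$ and every $0\le\alpha\le1/\min(\beta_i,1)$.*

(a) *If $\beta_1\le\dots\le\beta_N$ and $\gamma_1\le\dots\le\gamma_N$, then*
$$\sup_{\pi\in\mathcal P_i}E\,d(G_n^*,G^*)=O(n^{-\vartheta_i}\log^2n).$$

(b) *For arbitrary pairs $(\beta_i,\gamma_i)$,*
$$\sup_{\pi\in\mathcal P_i}E\,d(G_n^{**},G^*)=O\big((n^{-\vartheta_i}+n^{-(1+\alpha)/(2+\alpha)})\log^2n\big).$$

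The second term in (b) is harmless if $\alpha\beta_i\le1$, as one sees by taking $r=1/\alpha$ in (5), or $r\to\infty$ if $\alpha=0$. It is also harmless next to the rate given by (2). In our model it can dominate, and the next theorem shows that no method can remove it in general. Put
$$\beta_{\min}=\min_i\beta_i,\qquad\rho_{\max}=\max_i\frac m{\gamma_i},\qquad\chi=\left(\frac1{1+\rho_{\max}}-\frac1{\beta_{\min}}\right)_+ .$$

THEOREM 4. *Let $\alpha=1$, let $1<\beta_i<d$ for all $i$, and let $C_\eta$ be large enough. Put*
$$\bar\vartheta=\min\left\{\vartheta_1,\dots,\vartheta_N,\ \frac2{3-\chi}\right\}.$$
*There are constants $c,C>0$ such that, for all large $n$,*
$$c\,n^{-\bar\vartheta}\le\inf_{\tilde G_n}\ \sup_{\pi\in\mathcal P_1\cup\dots\cup\mathcal P_N}E\,d(\tilde G_n,G^*)\le C\,n^{-\bar\vartheta}\log^2n.$$

For example, take $d=2$, $(\beta_1,\gamma_1)=(3/2,4)$ and $(\beta_2,\gamma_2)=(5/4,10)$. By Corollary 1(a), $\vartheta_1=24/35$ and $\vartheta_2=20/29$, and both exceed $2/3$. But $\chi=0$, so $\bar\vartheta=2/3$. Every classifier therefore loses a power of $n$ on at least one of the two classes, even when $\alpha$ is known.

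## 4. Discussion

The closest earlier results concern special or limiting cases. For a linear boundary crossed transversally, Horowitz (1992, 1993) showed that smoothing the empirical risk across the boundary estimates its coefficients at the optimal rate $n^{-\beta/(2\beta+1)}$. The square of this rate is the limit of ours for $\alpha=1$ and $\gamma\to\infty$. Smoothing in the variable $t$ is his idea.

When $\beta\le1\le\gamma$, assumption (A3) acts essentially as an upper bound on $|s|$ near the boundary. The exponent $(1+\beta)/(2\beta+1+\rho)$ then has the form known under two-sided margin conditions [Tsybakov (1997), Audibert (2004)]. Other refined margin conditions are studied by Blaschzyk and Steinwart (2018) and Hu, Liu, Shang and Cheng (2022). Kerkyacharian et al. (2014) deduce an entropy bound for the Bayes sets from the smoothness of $\eta$ and the margin, whereas here $\gamma$ is a free parameter. We know of no earlier determination of the rate under (A1)–(A3) together.

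Several tools are borrowed. Piecewise polynomial estimation of edges is developed in Korostelev and Tsybakov (1993), and trees of polynomial patches appear in Donoho (1999) and Chandrasekaran et al. (2009). Testing sign constraints at all scales follows Dümbgen and Spokoiny (2001). The pretest of Section 3 is modeled on that of Tsybakov (2004). Theorem 3(b) is the usual margin-adaptive argument for sample splitting [cf. Lecué (2007)]. Its remainder has the exponent of Vapnik–Chervonenkis classes [Massart and Nédélec (2006), Hanneke, Wang and Xu (2026)].

The results leave some questions open. If $\alpha\beta>d$ and $1/\alpha$ is not an odd integer, we prove only the upper bound. The restriction $\alpha\beta\le d$ also occurs in the lower bound of Audibert and Tsybakov (2007). We have not optimized the logarithmic factors. Finally, we do not treat boundaries that are not graphs, or a smooth $\eta$ combined with a design density that is both unknown and irregular.

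## 5. Proofs of the theorems

Throughout, $n$ is large, and $c,C$ denote positive constants that do not depend on $n$ or on $\pi$. By (A1) and (A3),
$$|\{|s|\le a\}|\le Ca^\alpha\qquad\text{for all }a>0. \tag{9}$$
Hence $d(G,G^*)\ge a(|G\triangle G^*|-Ca^\alpha)$. Optimizing in $a$, as in Proposition 1 of Tsybakov (2004), gives
$$|G\triangle G^*|\le C\,d(G,G^*)^{\alpha/(1+\alpha)}. \tag{10}$$
Lemmas 1–5 are proved in Section 6. Facts (F1)–(F4) are collected in the Appendix.

PROOF OF THEOREM 1. Let $\Omega$ be the event that $|\hat\nu(A)-\nu(A)|\le T_j$ for all $j\le J$ and all cells $A$ of level $j$.

LEMMA 1. *If $C_*$ is large enough, then $P(\Omega)\ge1-1/n$.*

We work on $\Omega$. Let $G^*=G_b$, and for each $Q$ choose $p_Q^*\in\mathcal N$ satisfying (6). This tree meets the first requirement of Definition 2. Since $|b-p^*_Q|\le\lambda_j$ on $Q$,
$$s\le0\ \text{ on }A(Q,p_Q^*,q),\qquad s\ge0\ \text{ on }A(Q,q,p_Q^*) \tag{11}$$
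for every $q$. So it meets the second requirement too, and an admissible tree exists.

We show that on $\Omega$ the edge $\hat b$ of *every* admissible tree $(p_Q)$ satisfies
$$d(G_{\hat b},G^*)\le C\varepsilon^\vartheta\log n. \tag{12}$$
Since $\vartheta<1$, this and Lemma 1 imply the theorem.

Summing the first requirement along a branch gives
$$|\hat b-p_Q|\le\lambda_j\quad\text{on every }Q\text{ of level }j. \tag{13}$$
Put $\Gamma=G_{\hat b}\triangle G_b$ and $\Delta(u)=|\hat b(u)-b(u)|$. For $(u,t)\in\Gamma$ let $\tau(u,t)=\min(|t-b(u)|,|t-\hat b(u)|)$. Define the layers
$$\Gamma_j=\{x\in\Gamma:\ 2\lambda_j<\tau(x)\le10\cdot2^\gamma\lambda_j\}.$$
Let $U_j$ be the union of the cubes of level $j$ that contain a point with $\Delta\ge20\lambda_j$. For $j\ge1$ define $r_j>0$ by $h_j=\delta_j^{r_j}$. Then (7) reads
$$\delta_j^{D(r_j)}=\varepsilon, \tag{14}$$
so $r_j$ decreases with $j$.

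LEMMA 2. *For every $Q$ of level $j\le J$, $\ \int_{\Gamma_j\cap(Q\times[0,1])}|s|\le4T_j$.*

The next lemma is where the margin and the parity constraint enter.

LEMMA 3. *If $1\le j\le J$ and $r_j\ge\beta_0$, then $|U_j|\le C\delta_j^{\varphi(r_j)}$.*

Let $j_1$ be the first $j\ge1$ with $r_j\le\beta$, and $j_0$ the first with $r_j\le\beta_0$. Since $\delta_J\le\varepsilon$ and $D(\beta_0)>1$, we have $2\le j_1\le j_0\le J$. Equation (7) gives $h_j\le2^{(\gamma+m)/2}h_{j-1}$, and therefore $h_{j_0}\le C\delta_{j_0}^{\beta_0}$. Also $\delta_{j_0}\le\varepsilon^{1/D(\beta_0)}$ by (14). As $r=\beta_0$ is allowed in (5),
$$\delta_{j_0}^{1+\beta_0}+\delta_{j_0}h_{j_0}\le C\varepsilon^\vartheta. \tag{15}$$

Fix $u$, and let $\Gamma(u)$ and $\Gamma_j(u)$ denote vertical sections. If $\Delta(u)<20\lambda_{j_0}$, the bound $|s|\le L|t-b(u)|^{\beta_0}$ gives $\int_{\Gamma(u)}|s|\,dt\le C\delta_{j_0}^{1+\beta_0}$.

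Otherwise let $j(u)$ be the first $j$ with $\Delta(u)\ge20\lambda_j$. Then $1\le j(u)\le j_0$. Put $i=\max(j(u),j_1)$. On $\Gamma(u)$ we have $\tau\le\Delta(u)/2<10\cdot2^\gamma\lambda_{j(u)}$. Thus the layers with $j(u)\le j\le i$ cover all of $\Gamma(u)$ except the two end intervals where $\tau\le2\lambda_i$. Next to each end interval lies an interval where $2\lambda_i<\tau\le3\lambda_i$, and it belongs to $\Gamma_i(u)$. Applying (F2) at $b(u)$ and at $\hat b(u)$, we get
$$\int_{\Gamma(u)}|s|\,dt\le C\sum_{j=j(u)}^{i}\int_{\Gamma_j(u)}|s|\,dt+C\delta_i^{1+\beta}.$$
Here $\delta_i^\beta\le h_i$ because $i\ge j_1$, and $u\in U_j$ for every $j$ in the sum. Integrating over $u$ and using Lemma 2 and (15), we obtain
$$d(G_{\hat b},G^*)\le C\varepsilon^\vartheta+C\sum_{1\le j<j_0}|U_j|\,\delta_j^{1+r_j}. \tag{16}$$

Consider a term with $U_j\ne\varnothing$, and write $\delta=\delta_j$, $r=r_j>\beta_0$. By Lemma 3 the term is at most $C\delta^{1+r+\varphi(r)}$. If $\varphi(r)\le\rho$, this is at most $C\varepsilon^\vartheta$ by (14) and (5).

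Suppose that $\varphi(r)>\rho$, and let $r'<r$ solve $\varphi(r')=\rho$. The set $U_j$ contains a cube of volume $\delta^\rho$, so Lemma 3 gives $\delta^{\rho-\varphi(r)}\le C$. By convexity, $\varphi(r)-\rho\ge(\rho/r')(r-r')$, and hence $\delta^{r'-r}\le C$. Since $D$ is Lipschitz, it follows that $\delta^{D(r')}\le C\delta^{D(r)}=C\varepsilon$. Therefore
$$\delta^{1+r+\varphi(r)}\le\delta^{1+r'+\varphi(r')}\le C\varepsilon^\vartheta$$
in this case as well. The sum in (16) has $O(\log n)$ terms, which proves (12). $\square$

PROOF OF THEOREM 2. Take $X$ uniform, so that a function $s$ with $|s|\le1/2$ specifies $\pi$. Use the centered coordinates $z=u-(1/2,\dots,1/2)$ and $y=1/2-t$. We need a version of Assouad's lemma and an auxiliary function.

LEMMA 4. *Let $|s_\sigma|\le1/2$ for $\sigma\in\{0,1\}^M$, and let $Z_1,\dots,Z_M$ be disjoint sets. Suppose that whenever $\sigma$ and $\sigma'$ differ only in coordinate $i$, we have $n\int(s_\sigma-s_{\sigma'})^2\le C$, and on $Z_i$ the two functions have opposite signs and modulus at least $a$. Then every classifier has expected excess risk at least $ca\sum_i|Z_i|$ for some $\sigma$.*

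LEMMA 5. *Let $\beta>1$ and $0<R\le1$. Assume that $\alpha<1$ and $\alpha\beta\le d$, or that $\alpha=1$ and $\beta<d$. There is a function $H\in\Sigma_d(\beta,C)$ such that $yH\ge0$, $H=0$ for $y=0$ and on $[-R,R]^d$, and*
$$|\{(z,y):\ z\notin[-2R,2R]^m,\ |H|\le a\}|\le Ca^\alpha\qquad\text{for all }a>0.$$
*The constants do not depend on $R$.*

If $\alpha=0$, apply Lemma 4 with $M=1$, $s_\sigma=(y-\sigma/8)/(2\sqrt n)$ and $Z_1=\{1/24\le y\le1/12\}$. This gives the lower bound $cn^{-1/2}$. The infimum in (5) can fail to be attained only if $\alpha=0$, and then it equals $1/2$. So by (8) we may assume that it is attained at a finite $r\le\bar r$. Put
$$\delta=n^{-1/D(r)},\qquad h=\delta^r,\qquad v=\max(\delta,h^{1/\beta}),\qquad w=\max(\delta^{1/\gamma},h^{1/\beta}).$$
Then $nh^2vw^m=1$. Write $y^{\langle a\rangle}=|y|^a\operatorname{sign}y$. We choose a profile $F$ according to two cases.

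*Case 1: $r\ge\beta$ and $\alpha r\le1$.* Take $F(y)=y^{\langle r\rangle}$. Here $\varphi(r)=0$ and $v=\delta$.

*Case 2: all other $r\le\bar r$.* Then $\beta>1$ and $1\le r\le\beta$. Choose an odd $k<\beta$, with $k'=\min(k+2,\beta)$, such that $k<r\le k'$ or $k=r=1$. If $k<r$, then $k<\bar r$ and so $\alpha k<1$. Take
$$F(y)=\delta^{r-k}y^k+y^{\langle k'\rangle}.$$

If $\varphi(r)=0$, put $R=1/2$ and $H=0$. If $\varphi(r)>0$, we are in Case 2 with $\alpha k<1<\alpha k'$. Then $\alpha<1$ and $1/\alpha$ is not an odd integer, so $\alpha\beta\le d$ by assumption. Moreover,
$$\varphi(r)=\frac{(r-k)(\alpha k'-1)}{k'-k}\le r\Big(\alpha-\frac1{k'}\Big)\le\frac{mr}\beta. \tag{17}$$
In this situation put $R=\delta^{\varphi(r)/m}$ and take $H$ from Lemma 5. By (17) and $\varphi(r)\le\rho$, we always have $R\ge\max(w,\delta)$.

Fix infinitely differentiable functions $\psi$ on $\mathbf R^m$ and $K$ on $\mathbf R$ with values in $[0,1]$. Let $\psi$ equal 1 on $[-1/4,1/4]^m$ and have support in $(-1/2,1/2)^m$. Let $K$ equal 1 on $[-1,1]$ and vanish outside $[-2,2]$. Place $M=\lfloor2R/w\rfloor^m\ge(R/w)^m$ disjoint cubes of side $w$, with centers $z_i$, in $[-R,R]^m$. For a small constant $c_1\le1/2$ put
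$$g_\sigma(z)=c_1\delta\sum_{i=1}^M\sigma_i\,\psi\Big(\frac{z-z_i}w\Big).$$
For a small constant $c_0$ define
$$s_\sigma=\begin{cases}c_0\,F\big(y-g_\sigma(z)K(y/v)\big)&\text{in Case 1},\\[2pt] c_0\big[F(y)-F(g_\sigma(z))K(y/v)+H(z,y)\big]&\text{in Case 2}.\end{cases}$$

*Verification of* (A3). In both cases
$$s_\sigma=c_0\Big[F+H+h\sum_i\sigma_i\,\Theta\Big(\frac{z-z_i}w,\frac yv\Big)\Big].$$
The function $\Theta$ is supported in $(-1/2,1/2)^m\times[-2,2]$. The $\beta$-Hölder norms of $F$ and $\Theta$ are bounded uniformly in $n$, because $y^{\langle a\rangle}$ is locally $\beta$-Hölder for every $a\in\mathcal O$, and $\delta^{r-k},\delta^{k'-r}\le1$. By (F3), $s_\sigma\in\Sigma_d(\beta,1/2)$ if $c_0$ is small. For neighboring $\sigma,\sigma'$ we also get $n\int(s_\sigma-s_{\sigma'})^2\le Cnh^2vw^m=C$.

*Verification of* (A2). We claim that
$$\operatorname{sign}s_\sigma=\operatorname{sign}(y-g_\sigma),\qquad|s_\sigma|\ge c\big[F(|y-g_\sigma|)+|H|\big]. \tag{18}$$
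First omit $H$. For $|y|\le\delta$ we have $K(y/v)=1$. The claim is then immediate in Case 1, and in Case 2 it follows from $|y^{\langle a\rangle}-g^{\langle a\rangle}|\ge2^{1-a}|y-g|^a$, valid for $a\ge1$. For $|y|>\delta$, use $0\le g_\sigma\le|y|/2$ and, in Case 2, $F(g_\sigma)\le|F(y)|/2$. Finally, $H$ vanishes where $0\le y\le g_\sigma$, and elsewhere it is zero or has the sign of $y-g_\sigma$. This proves (18).

The Bayes set is therefore $G_b$ with $b=1/2-g_\sigma$. Since $\delta\le w^\gamma$, (F3) gives (A2) for small $c_1$.

*Verification of* (A1). Let $\alpha>0$. If $\varphi(r)=0$, then $F(y)\ge y^{1/\alpha}$ on $[0,1]$, and (A1) follows from (18). Let $\varphi(r)>0$. Lemma 5 covers the points with $z\notin[-2R,2R]^m$. For any other $z$, the set $\{y:|s_\sigma|\le a\}$ has length at most
$$C\min\big\{(a\delta^{k-r})^{1/k},\ a^{1/k'}\big\}.$$
Bound the minimum by the geometric mean with weights $\omega$ and $1-\omega$, where $\omega=k(\alpha k'-1)/(k'-k)\in(0,1)$. By (17) the result is $Ca^\alpha\delta^{-\varphi(r)}$. These $z$ have measure at most $CR^m=C\delta^{\varphi(r)}$, and (A1) follows.

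Now take
$$Z_i=\{(z,y):\ (z-z_i)/w\in[-1/4,1/4]^m,\ \ c_1\delta/3\le y\le2c_1\delta/3\}.$$
By (18), Lemma 4 applies with $a=ch$. It gives the lower bound $chMw^m\delta\ge c\delta^{1+r+\varphi(r)}=cn^{-\vartheta}$. $\square$

PROOF OF THEOREM 3. (a) Let $\pi\in\mathcal P_i$. For $i'\le i$ we have $s\in\Sigma_d(\beta_{i'},CL)$. By Lemma 1, the events $\Omega$ associated with the first $i$ pairs hold together with probability at least $1-N/n$.

Take the tree $(p_Q^*)$ that satisfies (6) with $\gamma_i$. It satisfies (6) with every smaller $\gamma_{i'}$ as well. By the argument around (11), on these events it is admissible for each of the first $i$ pairs. Hence $\hat\imath\ge i$, the selected tree is admissible for $(\beta_i,\gamma_i)$, and (12) applies to it.

(b) Condition on the first half of the sample, and let $S$ be the analogue of $S_n$ for the second half. Put $d_l=d(\hat G^{(l)},G^*)$ and $g_l=I_{\hat G^{(l)}}-I_{G^*}$, so that $\int g_ls=-d_l$. For any numbers $e_l$ and any $\hat l$ maximizing $e_l$,
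$$|e_l+d_l|\le d_l/2+\zeta\ \text{ for all }l\quad\Longrightarrow\quad d_{\hat l}\le3\min_ld_l+4\zeta. \tag{19}$$
The classifier $G_n^{**}$ maximizes $e_l=S(g_l)$. By (F4), (10) and Young's inequality, with probability at least $1-1/n$ and for all $l$,
$$|e_l+d_l|\le C\big(\varepsilon\,d_l^{\alpha/(1+\alpha)}\big)^{1/2}+C\varepsilon\le d_l/2+C\varepsilon^{(1+\alpha)/(2+\alpha)}.$$
It remains to apply (19) and Theorem 1. $\square$

PROOF OF THEOREM 4. *Upper bound.* If $\chi=0$, use Theorem 3(b). Let $\chi>0$, and put
$$a=\frac1{1+\rho_{\max}},\qquad h=\varepsilon^{1/(3-\chi)},\qquad v=h^{1/\beta_{\min}}.$$
Then $\varepsilon/v=h^{3-a}$. Let $\Pi$ be the projection of Section 2 in the variable $t$ alone, with $\lceil1/v\rceil$ intervals and degree less than $\beta_{\min}$. In the notation of the preceding proof, select the index $l$ that maximizes $S(\Pi I_{\hat G^{(l)}})$. This index also maximizes $e_l=S(\Pi g_l)$.

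Let $\Delta_l$ be the difference between the edges of $\hat G^{(l)}$ and $G^*$, and let $\gamma=\min_i\gamma_i$. On every dyadic cube of every level $j$, the function $\Delta_l$ is within $C2^{-j\gamma}$ of a polynomial of bounded degree. This follows from Taylor's formula and (13), which uses only the first requirement of Definition 2. By (F1),
$$\|\Delta_l\|_\infty\le C\big(2^{-j\gamma}+2^{jm}\|\Delta_l\|_1\big)\qquad\text{for all }j\ge0.$$
Put $\xi_l=\max(h,\|\Delta_l\|_1)$. Optimizing in $j$ gives $\|\Delta_l\|_\infty\le C\xi_l^a$.

As in the proof of Lemma 1,
$$\|\Pi g_l\|_\infty\le C\xi_l^a/v,\qquad\|\Pi g_l\|_1\le C\xi_l,\qquad\|\Pi s-s\|_\infty\le Ch.$$
Hence (F4) shows that, with probability at least $1-1/n$ and for all $l$,
$$|e_l+d_l|\le C\big[h\xi_l+(h^{3-a}\xi_l^{1+a})^{1/2}+h^{3-a}\xi_l^a\big]\le Ch\xi_l.$$
By (10), $\xi_l\le h+Cd_l^{1/2}$, so the right side is at most $d_l/2+Ch^2$. Now (19) and Theorem 1 give the upper bound.

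*Lower bound.* Theorem 2 gives the bounds $cn^{-\vartheta_i}$, so it remains to obtain $cn^{-2/(3-\chi)}$. Choose $i$ with $m/\gamma_i=\rho_{\max}$ and $i'$ with $\beta_{i'}=\beta_{\min}$. Put
$$r=\min(1+\rho_{\max},\beta_{\min}),\qquad h=n^{-1/(3-\chi)},\qquad\delta=h^{1/r},\qquad R=\delta^{(r-1)/m}.$$
Also put $v=h^{1/\beta_i}$ and $v'=h^{1/\beta_{\min}}$. Then $R^m\delta=h$, $\ \delta\le R^{\gamma_i}$ and $\chi=1/r-1/\beta_{\min}$. Since $r\le\beta_{\min}\le\beta_i$ and $\beta_i(1-1/r)\le\beta_i-1<m$, we have
$$\delta\le v'\le v\le R.$$

Take $H$ from Lemma 5 with $\beta=\beta_i$ and $\alpha=1$. With $g(z)=c_1\delta\psi(z/R)$ and uniform $X$, define
$$s_1=c_0\big[R^m\big(y-g(z)K(y/v)\big)+H\big],\qquad s_0=s_1+c_0R^mg(z)K(y/v').$$
By (F3), for small $c_0$ and $c_1$ we have $s_1\in\Sigma_d(\beta_i,1/2)$, $\ s_0\in\Sigma_d(\beta_{\min},1/2)$ and $1/2-g\in\Sigma_m(\gamma_i,1)$.

Consider $|y|\le\delta$ and $|y|>\delta$ separately, as for (18). We find that $s_1$ has the sign of $y-g$, that $s_0$ has the sign of $y$, and that
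$$|s_1|\ge c\big(R^m|y-g|+|H|\big),\qquad|s_0|\ge c\big(R^m|y|+|H|\big).$$
These bounds give (A1) with $\alpha=1$: the first term handles $z\in[-2R,2R]^m$, and Lemma 5 handles the rest. Thus $s_1$ defines a member of $\mathcal P_i$. The edge of $s_0$ is constant, so $s_0$ defines a member of $\mathcal P_{i'}$. Finally,
$$n\int(s_1-s_0)^2\le Cnh^2R^mv'=Cnh^{3-\chi}=C.$$
Apply Lemma 4 with $M=1$, taking $Z_1$ as in the proof of Theorem 2 with $z_1=0$ and $w=R$. The resulting lower bound is $chR^m\delta=ch^2$, as required. $\square$

## 6. Proofs of the lemmas

PROOF OF LEMMA 1. Drop the index $j$, and put $V=\max(\delta,v)\max(w,v)^m$. The one-dimensional projection has a symmetric kernel. This kernel is bounded by $C/v$ and vanishes unless both arguments lie in the same interval of the partition. Hence $\Pi$ is self-adjoint and has bounded norm in $L_1$ and $L_\infty$. It reproduces polynomials of degree less than $\beta$ in the projected variables, so Taylor's formula gives $\|\Pi s-s\|_\infty\le Cv^\beta=Ch$.

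A cell $A$ has vertical sections of length at most $C\delta$, horizontal sections of measure at most $w^m$, and volume at most $C\delta w^m$. In each of the four cases in the definition of $\Pi$, this gives
$$\|\Pi I_A\|_\infty\le C\delta w^m/V,\qquad\|\Pi I_A\|_1\le C\delta w^m.$$
The bias of $\hat\nu(A)$ is $\int_A(\Pi s-s)$, whose modulus is at most $C\delta w^mh$. By (F4) and a union bound over the $n^{O(1)}$ cells, with probability at least $1-1/n$ every stochastic error is at most
$$C\delta w^m\big(\sqrt{\varepsilon/V}+\varepsilon/V\big).$$
By (7), $\varepsilon/V=h^2\le1$. $\square$

PROOF OF LEMMA 2. Let $(u,t)\in\Gamma_j$ with $u\in Q$ and $\hat b(u)<t\le b(u)$. By (6) and (13), $\min(t-p_Q(u),\,p_Q^*(u)-t)$ differs from $\tau(u,t)$ by at most $\lambda_j$. So the point belongs to $A=A(Q,p_Q,p_Q^*)$. By (11), the definition of $\Omega$ and admissibility,
$$\int_A|s|=\nu(A)\le\hat\nu(A)+T_j\le2T_j.$$
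The points with $b(u)<t\le\hat b(u)$ belong to $A(Q,p_Q^*,p_Q)$, which is treated symmetrically. $\square$

PROOF OF LEMMA 3. Drop the index $j$. Call $u$ *flat* if one of the intervals $b(u)\pm(2\lambda,3\lambda]$ lies in $[0,1]$ and the mean of $|s(u,\cdot)|$ over it is at most $C_1\delta^r$. Here $C_1$ is a large constant. Let $W$ be the set of flat points.

Let $Q$ be one of the cubes forming $U$. Then $\sup_Q|p_Q-p_Q^*|\ge18\lambda$. By (F1), $|p_Q-p^*_Q|\ge9\lambda$ on a subset of $Q$ of measure at least $c|Q|$, and there $\Delta\ge7\lambda$. For $u$ in this subset, one of the intervals $b(u)\pm(2\lambda,3\lambda]$ lies in $\Gamma_j(u)$. By Lemma 2 and Markov's inequality, at least half of the subset is flat if $C_1$ is large. Thus $|U|\le C|W|$, and it suffices to bound $|W|$.

If $u$ is flat, then $|s(u,\cdot)|\le2C_1\delta^r$ on a set of length at least $\lambda/2$. By (9),
$$|W|\le C\delta^{(\alpha r-1)_+}.$$
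This proves the lemma unless $r$ lies in a gap $(k,k')$ of $\mathcal O$ with $\alpha k<1<\alpha k'$. In that case $k$ is odd, $k'=\min(k+2,\beta)$ and $r<\beta$.

Fix $u\in W$, and let $a_i$, $i<\beta$, be the Taylor coefficients of $s(u,\cdot)$ at $b=b(u)$. We have $|a_i|\le L$. Since $\delta^\beta\le\delta^r$, (F2) also gives $|a_i|\le C\delta^{r-i}$. The function $s(u,\cdot)$ changes sign at $b$, so for $0<y\le1/4$,
$$|s(u,b+y)|+|s(u,b-y)|=|s(u,b+y)-s(u,b-y)|\le2\sum_{i\ \mathrm{odd}}|a_i|y^i+Cy^\beta. \tag{20}$$
Only odd powers remain in the sum.

Put $\ell=\delta^{(r-k)/(k'-k)}\in[\delta,1]$, and let $y\le\ell/4$. The terms of (20) with $i\le k$ are at most $C\delta^r(\ell/\delta)^k=C\ell^{k'}$. Every other term has degree at least $k'$, so it is also at most $C\ell^{k'}$. Thus, for each $u\in W$, we have $|s(u,\cdot)|\le C\ell^{k'}$ on an interval of length $\ell/2$. By (9),
$$|W|\le C\ell^{\alpha k'-1}=C\delta^{\varphi(r)}.\qquad\square$$

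PROOF OF LEMMA 4. Let $\sigma,\sigma'$ differ only in coordinate $i$. Let $P_\sigma,P_{\sigma'}$ be the laws of the sample and $G_\sigma,G_{\sigma'}$ the Bayes sets. All regression functions take values in $[1/4,3/4]$, so the Kullback divergence is at most $\frac43n\int(s_\sigma-s_{\sigma'})^2\le C$. Consequently $\int\min(dP_\sigma,dP_{\sigma'})\ge e^{-C}/2$ [Tsybakov (2009), Lemma 2.6].

For every set $G$,
$$|Z_i\cap(G\triangle G_\sigma)|+|Z_i\cap(G\triangle G_{\sigma'})|=|Z_i|.$$
For a classifier $G$, the expectations of these two terms under $P_\sigma$ and $P_{\sigma'}$, respectively, therefore add up to at least $c|Z_i|$. By (1), $d(G,G_\sigma)\ge a\sum_i|Z_i\cap(G\triangle G_\sigma)|$. Averaging over $\sigma$ completes the proof. $\square$

PROOF OF LEMMA 5. Write $x=(z,y)$ and $H_0(x)=y\|x\|^{\beta-1}$, with the Euclidean norm. This function is homogeneous of degree $\beta$ and smooth away from the origin, so it is $\beta$-Hölder on bounded sets. Let $K_d(x)$ be the product of the values of $K$ at the $d$ coordinates of $x$, and put
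$$H(x)=H_0(x)\big(1-K_d(x/R)\big)=H_0(x)-R^\beta(H_0K_d)(x/R).$$
The Hölder bound follows from (F3). The claims on the sign and the zeros are clear.

For $z\notin[-2R,2R]^m$ we have $H=H_0$. There $|H|\le a$ implies $|y|\le\min(a^{1/\beta},\,a\|z\|^{1-\beta})$. For $a\le1$, the measure in question is thus at most
$$Ca^{d/\beta}+Ca\int_{a^{1/\beta}}^{\sqrt m}t^{d-1-\beta}\,dt.$$
This is $O(a+a^{d/\beta})$ if $\beta\ne d$, and $O(a\log(e/a))$ if $\beta=d$. Under the assumptions of the lemma it is $O(a^\alpha)$. For $a>1$ the bound is trivial. $\square$

## APPENDIX

We record the standard facts used above.

**(F1)** If $p$ is a polynomial of bounded degree and $Q$ is a cube, then $|p|\ge\frac12\sup_Q|p|$ on a subset of $Q$ of measure at least $c|Q|$. In particular, $\sup_Q|p|\le C|Q|^{-1}\int_Q|p|$.

Indeed, after rescaling $Q$ to the unit cube, equivalence of norms bounds the gradient of $p$ by $C\sup_Q|p|$. It suffices to take a neighborhood of a point where $|p|$ is largest.

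**(F2)** Let $g\in\Sigma_1(\beta,L)$ and $t_0\in[0,1]$, and let $I\subseteq[0,1]$ be one of the intervals $t_0\pm(2\lambda,3\lambda]$. Let $a_i$, $i<\beta$, be the Taylor coefficients of $g$ at $t_0$. Then
$$\max_i|a_i|\lambda^i+\sup_{t\in[0,1],\,|t-t_0|\le3\lambda}|g(t)|\le C\Big(\frac1\lambda\int_I|g|+\lambda^\beta\Big).$$
This follows by replacing $g$ with its Taylor polynomial, at the cost $C\lambda^\beta$, rescaling, and using equivalence of norms.

**(F3)** Let $\Theta$ have compact support and bounded $\beta$-Hölder norm, and let $h^{1/\beta}\le w,v\le1$. Then $h\Theta(z/w,y/v)$ has bounded $\beta$-Hölder norm. So does any sum of its translates with disjoint supports. The same holds for functions of $z$ alone. This follows from the chain rule.

**(F4)** Let $f\le\mu$, let $g$ be bounded, and fix $\kappa>0$. With probability at least $1-2n^{-\kappa}$,
$$\Big|S_n(g)-\int gs\Big|\le C\Big(\sqrt{\varepsilon\,\|g\|_\infty\|g\|_1}+\varepsilon\,\|g\|_\infty\Big),$$
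where $C$ depends only on $\kappa$ and $\mu$. This is Bernstein's inequality, since the summands have variance at most $\mu\|g\|_\infty\|g\|_1$.

## REFERENCES

AUDIBERT, J.-Y. (2004). Classification under polynomial entropy and margin assumptions and randomized estimators. Preprint PMA-908, Univ. Paris 6 and 7.

AUDIBERT, J.-Y. and TSYBAKOV, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* **35** 608–633.

BLASCHZYK, I. and STEINWART, I. (2018). Improved classification rates under refined margin conditions. *Electron. J. Stat.* **12** 793–823.

CHANDRASEKARAN, V., WAKIN, M. B., BARON, D. and BARANIUK, R. G. (2009). Representation and compression of multidimensional piecewise functions using surflets. *IEEE Trans. Inform. Theory* **55** 374–400.

DONOHO, D. L. (1999). Wedgelets: Nearly minimax estimation of edges. *Ann. Statist.* **27** 859–897.

DÜMBGEN, L. and SPOKOINY, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29** 124–152.

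HANNEKE, S., WANG, H. and XU, M. (2026). Optimal learning under Tsybakov noise. arXiv:2608.08416.

HOROWITZ, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* **60** 505–531.

HOROWITZ, J. L. (1993). Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. *Econometric Theory* **9** 1–18.

HU, T., LIU, R., SHANG, Z. and CHENG, G. (2022). Minimax optimal deep neural network classifiers under smooth decision boundary. arXiv:2207.01602.

KERKYACHARIAN, G., TSYBAKOV, A. B., TEMLYAKOV, V., PICARD, D. and KOLTCHINSKII, V. (2014). Optimal exponential bounds on the accuracy of classification. *Constr. Approx.* **39** 421–444.

KOROSTELEV, A. P. and TSYBAKOV, A. B. (1993). *Minimax Theory of Image Reconstruction.* Springer, New York.

LECUÉ, G. (2007). Simultaneous adaptation to the margin and to complexity in classification. *Ann. Statist.* **35** 1698–1721.

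MAMMEN, E. and TSYBAKOV, A. B. (1999). Smooth discrimination analysis. *Ann. Statist.* **27** 1808–1829.

MASSART, P. and NÉDÉLEC, É. (2006). Risk bounds for statistical learning. *Ann. Statist.* **34** 2326–2366.

TSYBAKOV, A. B. (1997). On nonparametric estimation of density level sets. *Ann. Statist.* **25** 948–969.

TSYBAKOV, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *Ann. Statist.* **32** 135–166.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

YANG, Y. (1999). Minimax nonparametric classification. I. Rates of convergence. *IEEE Trans. Inform. Theory* **45** 2271–2284.
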